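# A Theta-Function Law for the Gap Between Arithmetic and Geometric Fusion of Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kayaalp, İnan, Telatar and Sayed showed that the learning rate of geometric belief fusion exceeds that of arithmetic fusion by at least $1-\eta$ times a measure of information diversity, where $\eta$ is the contraction coefficient of the network. We determine how far this factor can be improved. For general data it is optimal at every $\eta\in(0,1)$, even when the agents are independent. For exchangeable data and doubly stochastic weights, the optimal factor converges to $1/\sum_{n\ge0}\eta^{n(n+1)/2}$ as the number of agents grows. Its infimum over all network sizes is asymptotic to $\sqrt{2(1-\eta)/\pi}$ as $\eta\to1$. We also identify the exchangeable data of a given diversity that minimize the gap on a doubly stochastic network: it suffices to consider a single outlier at a random agent.

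## I. Introduction

In social learning, agents repeatedly update their beliefs with private observations and pool them with the beliefs of their neighbors. Pooling is usually done by arithmetic averaging (AA) or geometric averaging (GA). GA discards a wrong hypothesis at least as fast as AA, while AA denies any single agent a veto. A designer choosing between them needs to know the size of the difference in speed.

The AA rate is a Lyapunov exponent and has no known closed form in general. Kayaalp et al. [1] therefore bounded the gap between the rates by a product of two terms. One measures the diversity of the observations. The other is $1-\eta_A$, where $\eta_A$ is the strong data processing coefficient of the combination matrix. They obtained this factor both for general data and for exchangeable data, and remarked that it might not be tight. We show that the two cases have different answers.

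### A. Related Work

*1) Social learning:* Consistency of AA was proved in [2], [3], and the rate of GA is given in [4]. Bounds on the rate of the consensus form of AA appear in [5]. Following [1], the work [6] established asymptotic normality for architectures with a fusion center, and [7] bounded the rates of heterogeneous and time-varying pooling rules. These works do not address the optimal dependence of the gap on $\eta_A$. To our knowledge, the factor in [1] is the best published one.

*2) Products of random matrices:* Products of a fixed nonnegative matrix with random diagonal matrices also describe dispersing populations. Mierczyński [8] compared their growth with that of an averaged system. For exchangeable data, his bound says that the gap is nonnegative. Steinsaltz and Tuljapurkar [9] studied rare migration among a fixed number of sites. Our bounds must hold uniformly in the number of sites and in the law of the data.

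*3) Borrowed ideas:* Applying strong data processing to the AA recursion is the idea of [1]. The reduction to three coordinates in Lemma 1 follows Cîrtoaje's equal variable method [10]. Appendix C uses two familiar principles: extra randomness in a walk increases an expected log-partition function (see Junk [11]), and a rare transition can be forced at logarithmic cost (as in [9]). Dutta [12] found the same theta function in last passage percolation on transitive tournaments, through the renewal law that appears in Theorem 3.

### B. Novelty and Contributions

The first three results concern exchangeable data and doubly stochastic matrices.

- Theorem 1 shows that any data can be replaced by single-outlier data of equal diversity without increasing the gap.
- Theorem 2 improves the factor $1-\eta_A$ to order $\sqrt{1-\eta_A}$, uniformly in the number of agents.
- Theorem 3 gives a matching construction. It determines the optimal factor for large networks, and its leading constant over all network sizes as $\eta\to1$. Proposition 1 shows that the square-root order is optimal even for symmetric matrices and i.i.d. binary data.
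- Theorem 4 shows that, without exchangeability, the factor $1-\eta_A$ cannot be increased at all.

**Notation:** Logarithms are natural, and scalar functions act on vectors entrywise. For $f\in\mathbb R^K$ we write $\langle f\rangle=\frac1K\sum_kf_k$. The all-ones vector is $\mathbb 1$, the $k$th basis vector is $e_k$, and $D(\cdot\|\cdot)$ is the KL divergence. Throughout, $K\ge2$, $\eta\in(0,1)$ and $\epsilon=1-\eta$.

## II. Background and Problem Formulation

### A. Inference Problem

We use the model of [1]. There are $K$ agents and finitely many hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. Observations are i.i.d. over time but may be dependent across agents. Each agent forms $\tilde\mu_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\mu_{k,i-1}(\theta)$ and then sets
$$\mu_{k,i}=\sum_\ell a_{\ell k}\tilde\mu_{\ell,i}\quad\text{(AA)},\qquad\text{or}\qquad \mu_{k,i}\propto\prod_\ell\tilde\mu_{\ell,i}^{\,a_{\ell k}}\quad\text{(GA)}.$$
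The matrix $A=[a_{\ell k}]$ is primitive, has a positive diagonal entry, and has columns summing to one. Its Perron probability vector is $u$. Initial beliefs are positive. The likelihoods of each agent are mutually absolutely continuous, and each $D(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ is finite. Every wrong hypothesis is distinguishable by some agent.

Fix $\theta\ne\theta^\circ$. Let $r_{k,i}=L_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|\theta^\circ)$ and $R_i=\operatorname{diag}(r_{1,i},\dots,r_{K,i})$. We write $r$ for a generic copy of the vector of ratios and call it the *data*. Define
$$Z_n=\langle R_nA\cdots R_1A\mathbb 1\rangle,\qquad \gamma=\lim_{n\to\infty}\frac{\mathbb E\log Z_n}{n}=\inf_n\frac{\mathbb E\log (KZ_n)}{n}.\tag{1}$$
The last equality holds because the sum of the entries is submultiplicative on nonnegative matrices.

By [1, Sec. III, in particular Theorem 3], $-\frac1i\log\mu_{k,i}(\theta)$ converges almost surely to $\rho^{(\rm AA)}=-\gamma$ under AA, and to $\rho^{(\rm GA)}=-\sum_ku_k\mathbb E\log r_k$ under GA. We study the gap
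$$\Delta=\rho^{(\rm GA)}-\rho^{(\rm AA)}.$$

### B. Known Bounds

Let $\eta_A=\sup D(Av\|Av')/D(v\|v')$, where the supremum is over probability vectors with $0<D(v\|v')<\infty$. Theorem 4 of [1] states that
$$\Delta\ge(1-\eta_A)\inf_vF(v),\qquad F(v)=D(u\|v)+\mathbb E\log\sum_kv_kr_k+\rho^{(\rm GA)},\tag{2}$$
where $v$ ranges over probability vectors. When $A$ is doubly stochastic and $r$ is exchangeable, Theorem 5 of [1] gives
$$\Delta\ge(1-\eta_A)J,\qquad J=\mathbb E\big[\log\langle r\rangle-\langle\log r\rangle\big].\tag{3}$$
The diversity $J$ is also the gap of a fusion center with equal weights.

**Definition 1 (Optimal factor).** Let $c_K(\eta)$ be the infimum of $\Delta/J$ over doubly stochastic $K\times K$ combination matrices with $\eta_A\le\eta$ and exchangeable data with $J>0$.

Thus (3) says that $c_K(\eta)\ge1-\eta$. Our answer involves Ramanujan's theta function
$$\psi=\psi(\eta)=\sum_{N\ge1}w_N=1+\eta+\eta^3+\eta^6+\cdots,\qquad w_N=\eta^{N(N-1)/2}.$$
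It satisfies
$$1/\psi\le\sqrt\epsilon,\qquad 1/\psi\sim\sqrt{2\epsilon/\pi}\quad\text{as }\epsilon\to0.\tag{4}$$
The asymptotic relation follows by comparison with a Gaussian integral. For the inequality, $w_{a+b-1}\le w_aw_b$ gives
$$1=\sum_Nw_N(1-\eta^N)\le\epsilon\sum_NNw_N\le\epsilon\psi^2.$$

### C. Elementary Properties

From now on, $A$ is doubly stochastic, so $u=\mathbb 1/K$. Then $Z_n=\langle f_n\rangle$, where
$$f_0=\mathbb 1,\qquad f_i=AR_if_{i-1}.$$
Equivalently, $Z_n$ is the mean of $\prod_ir_{k_i,i}$ over paths of the stationary Markov chain that moves from $k$ to $\ell$ with probability $a_{\ell k}$.

The quantities $\Delta=\gamma-\mathbb E\langle\log r\rangle$, $J$ and $F$ make sense for any positive random vector with integrable logarithms. We use them in this generality.

*Scaling.* Multiplying all entries of $r$ by one positive random variable with integrable logarithm leaves $\Delta$, $J$ and $F$ unchanged.

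*Convexity.* The function $\log Z_n$ is convex in the log-data. Hence replacing $\log r$ by a conditional expectation cannot increase $\Delta$.

*Realizability.* Suppose $r$ takes finitely many values and its entries have equal means. Scale these means to one. Then $r$ is the data of a binary test, with $\xi_k=r_k$ and $L_k(x|\theta)=xL_k(x|\theta^\circ)$.

If the means differ, take $C>\max_k\mathbb Er_k$. Independently for each $k$, with probability $q$, replace $r_k$ by $(C-(1-q)\mathbb Er_k)/q$. All means become $C$, and any independence across agents is preserved. The expected sup-norm change in $\log r$ tends to zero with $q$, and so do the changes in $\Delta$ and $\inf F$. Our examples therefore need not be normalized.

*Contraction.* For a positive vector $g$, we have $D(u\|g/\sum_kg_k)=\log\langle g\rangle-\langle\log g\rangle$. Thus $\eta_A\le\eta$ implies
$$\langle\log Ag\rangle\ge\eta\langle\log g\rangle+\epsilon\log\langle g\rangle.\tag{5}$$
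Let $\mathsf{Dob}_A$ be the largest total variation distance between two columns of $A$. By [13], applying $A$ multiplies every $\phi$-divergence, with $\phi$ convex and $\phi(1)=0$, by at most $\mathsf{Dob}_A$. We also use the standard relation
$$\mathsf{Dob}_A^2\le\eta_A\le\mathsf{Dob}_A.\tag{6}$$
For its left side, mix two columns $a,b$ with weights $(\frac12+x,\frac12-x)$ and $(\frac12,\frac12)$. As $x\to0$, the ratio of divergences tends to $\frac12\sum_k\frac{(a_k-b_k)^2}{a_k+b_k}\ge\frac14\|a-b\|_1^2$.

## III. Extremal Exchangeable Data

Exchangeable laws form a large class, so we first reduce the problem to a family described by one scalar random variable.

**Definition 2 (Single-outlier data).** The data are of single-outlier type if $\log r=Me_\kappa$, where $M\ge0$ is integrable and $\kappa$ is an independent, uniformly chosen agent.

For such data $J=\mathbb Ej(M)$, where
$$j(M)=\log(1+m)-\frac MK,\qquad m=\frac{e^M-1}{K}.$$
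The function $j$ increases strictly from $0$ to $\infty$ on $[0,\infty)$, and
$$\frac{K-1}{K}M-\log K\le j(M)\le\min\Big\{M,\frac{M^2e^M}{2K}\Big\}.\tag{7}$$
Every positive vector $x$ therefore has the same sum and product as exactly one vector $x^\circ=a\exp(Me_1)$ with $a>0$ and $M\ge0$. Here $M$ solves $j(M)=\log\langle x\rangle-\langle\log x\rangle$.

**Lemma 1 (Permutation inequality).** For all positive vectors $x,z\in\mathbb R^K$,
$$\sum_\sigma\log\sum_kz_{\sigma(k)}x_k\ \ge\ \sum_\sigma\log\sum_kz_{\sigma(k)}x^\circ_k,$$
where $\sigma$ runs over all permutations.

*Proof.* See Appendix A. ∎

**Theorem 1 (A single outlier is extremal).** Let $r$ be exchangeable, and define $M$ by $j(M)=\log\langle r\rangle-\langle\log r\rangle$. Single-outlier data with this law of $M$ have the same $J$ as $r$. For every doubly stochastic $A$, their gap is at most that of $r$.

*Proof.* By (7), $M$ is integrable, and $J$ is preserved by definition. The law of $r$ is unchanged by an independent uniform permutation. Given the data at all other times, $Z_n$ is a linear form in the data at time $i$, with positive coefficients. By Lemma 1, replacing that vector by a uniformly permuted copy of $r^\circ$ cannot increase $\mathbb E\log Z_n$. It also preserves $\langle\log r\rangle$. Make this replacement at each time, and remove the common factors $a$ by scaling. ∎

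## IV. Bounds on the Performance Gap

### A. The Theta-Function Bound

The proof of (3) applies (5) once per time step. We use a family of potentials in which (5) can be applied $N$ times in one step. The resulting factors $\eta,\eta^2,\eta^3,\dots$ multiply to give the terms of $\psi$.

**Lemma 2 (Bound with an additive error).** For single-outlier data and $\eta_A\le\eta$,
$$\Delta\ge\frac J\psi-\Big(1-\frac1\psi\Big)\frac{\mathbb EM}{K}.\tag{8}$$
Moreover, with $h(M)=\min\{M/K,\ j(M)/\psi\}$,
$$J/\psi\le\Delta+\mathbb Eh(M).\tag{9}$$

*Proof.* Put $\lambda=\mathbb E\log(1+m)$, and let $(m_l,\kappa_l)$ be independent copies of $(m,\kappa)$. For a fixed positive vector $f$ and $N\ge0$, define
$$V_N(f)=\mathbb E\log\Big(\langle f\rangle+\sum_{l=1}^Nm_lf_{\kappa_l}\Big).$$
Jensen's inequality in the $\kappa_l$, together with $1+\sum m_l\le\prod(1+m_l)$, gives
$$V_0(f)\le V_N(f)\le V_0(f)+N\lambda.\tag{10}$$

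Consider first an observation step $R=\operatorname{diag}(r)$. Since $\langle Rf\rangle=\langle f\rangle+mf_\kappa$ and $Rf\ge f$ entrywise,
$$\mathbb EV_N(Rf)\ge V_{N+1}(f).\tag{11}$$

For a combination step, let $W_l$ be the expression for $V_N(f)$ with $f$ replaced by $Af$ in terms $l+1,\dots,N$ of the sum. Thus $W_0=V_N(Af)$ and $W_N=V_N(f)$. Condition on everything except $\kappa_l$. Apply (5) to $g=c\mathbb 1+m_lf$, where $c\ge\langle f\rangle$ collects the other terms inside the logarithm. Since $\langle g\rangle\ge(1+m_l)\langle f\rangle$, we obtain
$$W_{l-1}\ge\eta W_l+\epsilon\,(V_0(f)+\lambda).$$
Iteration gives
$$V_N(Af)\ge\eta^NV_N(f)+(1-\eta^N)(V_0(f)+\lambda).\tag{12}$$

Now let $x_N(i)=\mathbb EV_N(f_i)$. By (11) and (12),
$$x_N(i)\ge\eta^Nx_{N+1}(i-1)+(1-\eta^N)\big(x_1(i-1)+\lambda\big).$$
Multiply by $w_N$ and sum over $N\ge1$. The sums converge absolutely by (10). Using $w_N\eta^N=w_{N+1}$ and $\sum_Nw_N(1-\eta^N)=w_1=1$, we get
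$$\sum_Nw_Nx_N(i)\ge\sum_Nw_Nx_N(i-1)+\lambda.$$
Together with (10), this yields $\psi\,\mathbb E\log Z_n\ge n\lambda-\lambda\sum_NNw_N$. Hence $\gamma\ge\lambda/\psi$. Since $\Delta=\gamma-\mathbb EM/K$ and $J=\lambda-\mathbb EM/K$, inequality (8) follows.

For (9), average $\log r$ over $\kappa$ on the event $\{j(M)/\psi\le M/K\}$. By convexity this cannot increase $\Delta$. By scaling it amounts to setting $M=0$ on that event. Then (8) gives
$$\Delta\ge\mathbb E\big(j(M)/\psi-M/K\big)_+=J/\psi-\mathbb Eh(M).\qquad∎$$

### B. Removing the Additive Error

The error in Lemma 2 matters when the network is small or the signals are weak. In those cases, fluctuations between just two agents already create a gap.

**Lemma 3 (Two-agent bound).** Let $\Lambda=\log(4/\epsilon)$. For single-outlier data and $\eta_A\le\eta$,
$$\Delta\ge\mathbb EH(M),\qquad H(M)=\frac{M^2}{3K(M+6\Lambda)}.$$

*Proof.* See Appendix C. ∎

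We compare $h$ with $H$. If $M\le\Lambda/3$, then (4) and (7) give $h(M)\le M^2e^{-\Lambda/6}/K$, while $H(M)\ge M^2/(19K\Lambda)$. If $M>\Lambda/3$, then $M+6\Lambda\le19M$. Therefore
$$\begin{aligned}h(M)&\le19\Lambda e^{-\Lambda/6}H(M)&&\text{if }M\le\Lambda/3,\\ h(M)&\le M/K\le57H(M)&&\text{if }M>\Lambda/3.\end{aligned}\tag{13}$$

**Theorem 2 (Lower bounds for exchangeable data).** For all $K\ge2$ and $\eta\in(0,1)$,
$$c_K(\eta)\ge\frac1{\psi(\eta)}\Big(1+\frac{1+4\log K}{(1-\eta)(K-1)}\Big)^{-1}\tag{14}$$
and
$$c_K(\eta)\ge\frac1{58\,\psi(\eta)}.\tag{15}$$
Furthermore,
$$\liminf_{\eta\to1}\ \psi(\eta)\inf_{K\ge2}c_K(\eta)\ge1.\tag{16}$$

*Proof.* By Theorem 1 it suffices to treat single-outlier data. Since $19\Lambda e^{-\Lambda/6}\le114/e<57$, Lemma 3 and (13) give $\mathbb Eh(M)\le57\Delta$. Then (9) proves (15). For (14) and (16), see Appendices B and D. ∎

**Remark:** Sparse networks can have $\eta_A=1$. For exchangeable data, scale so that $\langle\log r\rangle=0$, and replace the log-data by their mean, zero, at all times not divisible by $t$. Convexity gives $\Delta(A)\ge\Delta(A^t)/t$. Hence
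$$\Delta\ge\frac{J}{58\,t\,\psi(\eta_{A^t})}$$
whenever $\eta_{A^t}<1$. By primitivity, this holds for some $t$.

## V. Networks That Attain the Bounds

### A. The Reset Network

Consider the Markov chain on $[0,1]$ that moves from $x$ to $\eta x$ with probability $\eta$. Otherwise it *resets* to a uniform point of $[\eta,1]$. This chain preserves Lebesgue measure.

Let $I_k=((k-1)/K,k/K]$. Define $a_{\ell k}$ as the probability of moving into $I_\ell$ from a uniform point of $I_k$. The resulting matrix $A_K$ is doubly stochastic and has $a_{KK}>0$. Its columns share a component of mass $\epsilon$, so $\mathsf{Dob}_{A_K}\le\eta$. Its powers therefore converge to $\mathbb 1\mathbb 1^{\mathsf T}/K$, and it is primitive.

For large $K$, columns $1$ and $\lfloor K/2\rfloor$ form an erasure channel with erasure probability $\epsilon$. Together with (6), this gives $\eta_{A_K}=\eta$.

Call a path *allowed* if all its transitions have positive probability. A transition $k\to\ell$ satisfies either $|\ell-\eta k|\le1$ or, at a reset, $\ell>\eta K$. Suppose an allowed path visits $k$ at time $s$ and $\ell$ at time $t>s$. Summing the rounding errors since time $s$, or since the last reset if there is one, shows that
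$$|\ell-\eta^{t-s}k|\le1/\epsilon\qquad\text{or}\qquad\ell\ge\eta^{t-s}K-1/\epsilon.\tag{17}$$

Let $G_n$ be the maximum of $\frac1K\sum_{i\le n}\log r_{k_i,i}$ over allowed paths. If $\log r\ge0$, then $\Delta\le\gamma$, and (1) gives
$$\frac\Delta K\le\frac{\mathbb EG_n}{n}+\frac{\log K}{nK}\qquad\text{for every }n.\tag{18}$$

### B. Exchangeable Data

**Theorem 3 (Theta-function law).** For every $\eta\in(0,1)$,
$$\lim_{K\to\infty}c_K(\eta)=\Big(\sum_{n\ge0}\eta^{n(n+1)/2}\Big)^{-1}.$$
Moreover, $\inf_{K\ge2}c_K(\eta)\sim\sqrt{2(1-\eta)/\pi}$ as $\eta\to1$.

*Proof.* By (4), (14) and (16), it remains to show that $\limsup_Kc_K(\eta)\le1/\psi$.

Use $A_K$ with single-outlier data of size $M=K$. By (7), $J/K\to1$. Place the outlier at time $t$ at agent $\lceil KU_t\rceil$, where the $U_t$ are i.i.d. uniform on $(0,1)$. Then $G_n$ is the largest number of outliers on an allowed path.

Fix $n$. Almost surely, $U_t\ne\eta^{t-s}U_s$ and $U_t\ne\eta^{t-s}$ for all $s<t\le n$. By (17), for all sufficiently large $K$, a path can visit the outliers at both times $s$ and $t$ only if
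$$U_t\ge\eta^{t-s}.\tag{19}$$
Let $G_n^*$ be the length of the longest increasing sequence in $\{1,\dots,n\}$ whose consecutive terms satisfy (19). Since $G_n\le n$, we have $\limsup_K\mathbb EG_n\le\mathbb EG_n^*$.

Condition (19) becomes easier when $s$ decreases. By induction, a longest sequence is obtained by starting at time $1$ and always taking the earliest admissible next time. These times form a renewal process. Its waiting time $T$ satisfies
$$\mathbb P(T>d)=\prod_{i=1}^d\eta^i=\eta^{d(d+1)/2},\qquad\text{so}\qquad\mathbb ET=\psi.$$
The elementary renewal theorem gives $\mathbb EG_n^*/n\to1/\psi$. Let $K\to\infty$ and then $n\to\infty$ in (18). ∎

The following values show the size of the improvement.

| $\eta$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Factor $1-\eta$ in (3) | 0.5 | 0.1 | 0.01 | 0.001 |
| Optimal limit $1/\psi(\eta)$ | 0.609 | 0.256 | 0.080 | 0.025 |

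The construction uses directed links and very large likelihood ratios. The square-root order already occurs with symmetric weights and bounded diversity $J$.

**Proposition 1 (Symmetric weights and i.i.d. data).** Let $A=\eta I+\epsilon\mathbb 1\mathbb 1^{\mathsf T}/K$. Let $r_k=(1+Kb_k)/2$, where the $b_k$ are i.i.d. Bernoulli$(1/K)$. For all sufficiently large $K$,
$$\Delta\le2\sqrt{1-\eta_A}\,J.$$

*Proof.* See Appendix E. ∎

### C. Heterogeneous Data

Without exchangeability, an agent that takes $a$ steps to reach can receive outliers that are $a$ times larger. This makes (2) tight on the same network.

**Theorem 4 (Optimality of the general bound).** For every $\eta\in(0,1)$ and $\zeta>0$, there are a doubly stochastic combination matrix with $\eta_A=\eta$ and a binary test with independent agents and finite alphabets such that
$$0<\Delta\le(1+\zeta)(1-\eta)\inf_vF(v).$$

*Proof.* Use $A_K$, fix an integer $d$, and define the classes
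$$\mathcal C_a=\{k:\eta^aK<k\le\eta^{a-1}K\},\qquad 1\le a\le d.$$
At each time, mark each agent in these classes independently with probability $K^{-2/3}$. Set $\log r_k=aK$ if $k\in\mathcal C_a$ is marked, and $\log r_k=0$ otherwise.

We first bound $\Delta$. Fix $n$. With probability $1-O(K^{-1/3})$, both of the following hold up to time $n$:

- No marked agent is within $1/\epsilon$ of any of $K,\eta K,\dots,\eta^dK$.
- No two marks at different times satisfy the first alternative in (17).

On this event, suppose a path visits successive marks at times $s<t$, the second at $\ell\in\mathcal C_a$. Then
$$\eta^{t-s}K-1/\epsilon\le\ell<\eta^{a-1}K-1/\epsilon,$$
so $t-s\ge a$. It follows that $G_n\le n+d$ on this event, while $G_n\le nd$ always. Letting $K\to\infty$ and then $n\to\infty$ in (18) gives $\limsup_K\Delta/K\le1$.

Next we bound $F$. Draw a uniform agent. If it belongs to a class containing a mark, replace it by a uniformly chosen marked agent of that class. By symmetry within the classes, the resulting index $\kappa$ is still uniform. For every positive probability vector $v$,
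$$F(v)\ge D(u\|v)+\mathbb E\log(v_\kappa r_\kappa)-\mathbb E\langle\log r\rangle\ge\mathbb E\log r_\kappa-\log K-dK^{1/3}.$$
For other $v$, $F(v)=\infty$. Each class contains a mark with probability tending to one, so
$$\liminf_{K\to\infty}\frac{\inf_vF(v)}K\ge\sum_{a=1}^da\,\epsilon\,\eta^{a-1}.$$
The right side tends to $1/\epsilon$ as $d\to\infty$. Choose $d$ and then $K$ large, and apply the realizability argument of Section II-C. Positivity of $\Delta$ follows from (2). ∎

## VI. Discussion

The factor $1-\eta_A$ of [1] is optimal for general data. For exchangeable data and doubly stochastic weights, the correct order is $\sqrt{1-\eta_A}$. The optimal factor for large networks is obtained by replacing the geometric series $1/(1-\eta)=\sum_n\eta^n$ with $\sum_n\eta^{n(n+1)/2}$. Weakening the links between statistically identical agents therefore closes the gap much more slowly than (3) would allow.

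Two questions remain. We have not proved that $c_K(\eta)\ge1/\psi(\eta)$ at every finite $K$. Theorem 2 gives this only up to a universal constant and in two limits. Also, for symmetric matrices or i.i.d. data, (15) and Proposition 1 determine the worst-case order but not the best constant.

## Appendix

### A. Proof of Lemma 1

By continuity, assume that the entries of $z$ are distinct. Let $\Xi(x)$ be the left side of the inequality. The positive vectors with a given sum and product form a compact set. Among the minimizers of $\Xi$ on this set, choose $x$ with the largest $\sum_kx_k^2$.

If the $K-1$ smallest entries of $x$ are equal, then $x$ is a permutation of $x^\circ$ and we are done. Otherwise, relabel so that $x_1<x_2\le x_3$. Consider
$$P_t(y)=(y-x_1)(y-x_2)(y-x_3)-ty.$$
For small $t>0$, this polynomial is negative at $0$, positive somewhere in $(x_1,x_2)$, and negative at $x_2$. It therefore has three positive roots $y_1<y_2<y_3$, which tend to $x_1,x_2,x_3$ as $t\to0$. Their sum and product do not depend on $t$, and their sum of squares increases by $2t$.

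We show that replacing $(x_1,x_2,x_3)$ by these roots does not increase $\Xi$, contradicting the choice of $x$.

Group the permutations in sixes, according to the weights placed on coordinates $4,\dots,K$. In each group, subtract the smallest of the three remaining weights from all three, and absorb the constant multiple of $y_1+y_2+y_3$ into the other terms. Up to an additive constant, the group contributes
$$\phi=\sum_{i\ne l}\log(c+\alpha y_i+\beta y_l),$$
where $i,l\in\{1,2,3\}$, the numbers $c,\alpha,\beta>0$ do not depend on $t$, and $\alpha+\beta=1$.

Implicit differentiation gives $dy_i/dt=y_i/P_t'(y_i)$. The partial fraction expansion of $y/P_t(y)$ gives, for $s>0$,
$$\sum_i\frac{y_i}{(y_i+s)P_t'(y_i)}=-g(s),\qquad g(s)=\frac{s}{\prod_i(y_i+s)}.$$
Adding and subtracting the terms $i=l$ in $\phi$, we obtain
$$\frac{d\phi}{dt}=g(c)-\sum_{l=1}^3\Big[g\Big(\frac{c+\beta y_l}{\alpha}\Big)+g\Big(\frac{c+\alpha y_l}{\beta}\Big)\Big].$$
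For $l\in\{1,2\}$,
$$g\Big(\frac{c+\beta y_l}{\alpha}\Big)=\alpha^2\,\frac{c+\beta y_l}{c+\alpha y_1+\beta y_l}\prod_{i=2}^3\frac1{c+\alpha y_i+\beta y_l}\ge\alpha^2g(c).$$
Indeed, the first fraction is at least $c/(c+y_1)$, and $y_l\le y_i$ for $i=2,3$. The same bound holds with $\alpha$ and $\beta$ exchanged. Hence
$$\frac{d\phi}{dt}\le g(c)\big(1-2(\alpha^2+\beta^2)\big)\le0.\qquad∎$$

### B. Proof of (14)

For a probability vector $v$, put $\Phi(v)=\mathbb E[\log\sum_kv_kr_k-\langle\log r\rangle]$. For single-outlier data,
$$J-\Phi(v)=\mathbb E\langle\phi(Kv)\rangle,\qquad\phi(x)=\log\frac{1+m}{1+mx}.$$
We bound this in two ways.

First, $\phi(x)\le-\frac m{1+m}\log x$ gives $J-\Phi(v)\le D(u\|v)$.

Second, $\phi$ lies below its chords on $[0,1]$ and $[1,K]$. With $\tau=\frac12\|v-u\|_1$, this gives
$$\langle\phi(Kv)\rangle\le\tau\Big(\phi(0)+\frac{\phi(K)}{K-1}\Big)=\tau\frac K{K-1}j(M).$$
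Pinsker's inequality then yields $J-\Phi(v)\le J\sqrt{2D(u\|v)}$.

Let $v_i=f_i/(KZ_i)$, $d_i=\mathbb ED(u\|v_i)$ and $\varphi_i=\mathbb E\Phi(v_i)$. The time averages of $\varphi_i$ converge to $\Delta$, because
$$\varphi_i=\mathbb E\log(Z_{i+1}/Z_i)-\mathbb E\langle\log r\rangle.$$
By (5), $d_{i+1}\le\eta(d_i+\varphi_i)$, and $d_0=0$. The time averages of $d_i$ thus have limit superior at most $\eta\Delta/\epsilon$. Averaging the two bounds and using Jensen's inequality gives
$$J\le\Delta/\epsilon,\qquad J-\Delta\le J\sqrt{2\eta\Delta/\epsilon}.\tag{20}$$

We may assume $\Delta<J/\psi$. Put $b=1-1/\psi$. Since $\psi\ge1+\eta$, we have $b\ge\eta/2$. The second bound in (20) gives $b^2\le2\eta\Delta/\epsilon$, so $b\le4\Delta/\epsilon$. Combining (7), (8) and (20),
$$\frac J\psi\le\Delta+b\,\frac{J+\log K}{K-1}\le\Delta\Big(1+\frac{1+4\log K}{\epsilon(K-1)}\Big).\qquad∎$$

### C. Proof of Lemma 3

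*1) A block inequality.* Scale the data so that $\langle\log r\rangle=0$. Then $\mathbb E\log r_k=0$ for every $k$, and $\Delta=\gamma$. Define
$$S_k=\sum_{i=1}^n\log r_{k,i},\qquad\Phi_n(v)=\mathbb E\log\sum_kv_ke^{S_k}.$$
The function $\Phi_n$ is symmetric and concave. We claim that for all $n,d\ge1$,
$$(n+d-1)\Delta\ge\min_k\Phi_n(A^de_k).\tag{21}$$

Let $B=R_{n+d-1}A\cdots R_1A$. For any probability vector $v$, concavity gives
$$\mathbb E\log\mathbb 1^{\mathsf T}Bv\ge\min_k\mathbb E\log\mathbb 1^{\mathsf T}Be_k.$$
Applying this to successive independent blocks shows that $(n+d-1)\gamma$ is at least this minimum.

By convexity in the log-data, replacing $R_1,\dots,R_{d-1}$ by $I$ can only decrease it. By Birkhoff's theorem, each copy of $A$ between the remaining $n$ data matrices is an average of permutation matrices. Move these averages outside the logarithm by Jensen's inequality. For each fixed choice of permutations, exchangeability and independence over time give the value $\Phi_n(A^de_k)$. This proves (21).

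*2) Spreading of mass.* For a probability vector $v$ and $0<s\le1$, let
$$Q_v(s)=\sum_k\min\{1,Kv_k/s\}.$$
The quantity $1-Q_v(s)/K$ is the $\phi$-divergence of $v$ from $u$ for $\phi(x)=(1-x/s)_+$. By (6), $\mathsf{Dob}_A\le\sqrt\eta\le1-\epsilon/2$. Hence
$$K-Q_{Av}(s)\le(1-\epsilon/2)\big(K-Q_v(s)\big).\tag{22}$$

*3) Two agents.* Let $v=Ae_k$. Since $Q_{e_k}(1)=1$, inequality (22) gives
$$1+\epsilon(K-1)/2\le Q_v(1)\le1+K\big(1-\max_\ell v_\ell\big).$$
Thus $\max_\ell v_\ell\le1-\epsilon/4$, and $v$ is majorized by $(1-\epsilon/4,\epsilon/4,0,\dots,0)$. By symmetry and concavity of $\Phi_n$, inequality (21) with $d=1$ gives
$$n\Delta\ge\mathbb E\max\{S_1,S_2\}-\Lambda=\tfrac12\mathbb E|S_1-S_2|-\Lambda.$$

Here $S_1-S_2=\sum_{i\le n}X_i$, where the $X_i$ are i.i.d. and symmetric. Each equals $M$ or $-M$ with probability $1/K$ apiece, and zero otherwise. Put $q_n=\mathbb E(\sum_{i\le n}X_i^2)^{1/2}$. The sharp Khintchine inequality [14], applied given the $|X_i|$, gives $\mathbb E|S_1-S_2|\ge q_n/\sqrt2$. With the convention $0/0=0$, symmetry and Jensen's inequality also give
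$$q_n=n\,\mathbb E\frac{X_n^2}{(\sum_{i\le n}X_i^2)^{1/2}}\ge n\,\mathbb E\frac{X_1^2}{|X_1|+q_{n-1}}.$$

If $M=0$ almost surely, there is nothing to prove. Otherwise $q_n\to\infty$. Choose the first $n$ with $q_n\ge6\Lambda$. Then
$$\Delta\ge\frac{q_n}n\Big(\frac1{2\sqrt2}-\frac16\Big)\ge\frac{q_n}{6n}\ge\frac1{3K}\,\mathbb E\frac{M^2}{M+6\Lambda}.\qquad∎$$

### D. Proof of (16)

For $K\ge\epsilon^{-2}$, the correction in (14) vanishes uniformly as $\epsilon\to0$. For $K\le\epsilon^{-2}$, it suffices by (9) to show that $\mathbb Eh(M)\le o(1)\Delta$, uniformly in the network and the data.

By (13) and Lemma 3, the values $M\le\Lambda/3$ contribute at most $19\Lambda e^{-\Lambda/6}\Delta=o(1)\Delta$. It remains to bound
$$\mathcal E=\mathbb E[h(M);\,M>\Lambda/3].$$
Let $\omega_p$ be the expected maximum of $p$ independent Poisson$(1)$ variables. Then $\omega_p\to\infty$. Fix $p$ with $\omega_p>11$.

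*Case 1: $K\le1/(p\sqrt\epsilon)$.* By (4) and (7), $h(M)\le M\sqrt\epsilon\le M/(pK)$. Lemma 3 and (13) give $\mathcal E\le57\Delta/p$.

*Case 2: $1/(p\sqrt\epsilon)<K\le\epsilon^{-2}$.* Here $K\to\infty$ as $\epsilon\to0$, so we may assume $K\ge2p$. We apply (21) with $p$ agents in place of two.

First, for an integer $i$ and $0<\alpha\le1$,
$$Q_v(s)\ge i+\alpha\quad\Longrightarrow\quad Q_v(\alpha s)\ge i+1.\tag{23}$$
To see this, let $b$ be the number of terms of $Q_v(s)$ that are at least $\alpha$. If $b\ge i+1$, the conclusion is immediate. Otherwise $Q_v(\alpha s)\ge b+(i+\alpha-b)/\alpha\ge i+1$.

Take $t=\lfloor K/p\rfloor$ and $\alpha=1/(16p^3)$. If $Q_v(s)\ge i$ with $i<p$, then (22) gives
$$Q_{A^tv}(s)-i\ge\frac K2\big(1-(1-\epsilon/2)^t\big)\ge\frac K4\min\Big\{1,\frac{\epsilon K}{4p}\Big\}\ge\alpha.$$
Start from $Q_{e_k}(1)=1$, and apply this bound and (23) a total of $p-1$ times. With $d=(p-1)t\le K$, $s=\alpha^{p-1}$ and $v=A^de_k$, we obtain $Q_v(s)\ge p$.

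Consequently, $Kv/s$ dominates a vector in $[0,1]^K$ with sum $p$. Such a vector is an average of indicators of $p$-element sets. Monotonicity, concavity and symmetry now give, for small $\epsilon$,
$$\Phi_n(A^de_k)\ge\mathbb E\max_{\ell\le p}S_\ell-\log(K/s)\ge\mathbb E\max_{\ell\le p}S_\ell-3\Lambda.\tag{24}$$

Let $q=\mathbb P(M>\Lambda/3)$, which we may assume positive, and let $\bar M=\mathbb E[M\mid M>\Lambda/3]$. Then $\mathcal E\le q\bar M/K$. By convexity and scaling, replacing $M$ by $\bar M$ on this event and by zero elsewhere cannot increase $\Delta$. Apply (21) and (24) to the modified data, with $n=\lceil K/q\rceil$.

The numbers of outliers at agents $1,\dots,p$ are multinomial counts. Each has mean $nq/K\in[1,1+1/K]$. As $K\to\infty$, they converge jointly to independent Poisson$(1)$ variables, however $q$ varies. By Fatou's lemma, $\mathbb E\max_{\ell\le p}S_\ell\ge\bar M(\omega_p-2)$ for small $\epsilon$, uniformly in $q$. Since $3\Lambda\le9\bar M$ and $n+d-1\le2K/q$,
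$$\Delta\ge\frac{(\omega_p-11)\,q\bar M}{2K}\ge\frac{\omega_p-11}{2}\,\mathcal E.$$

In both cases, $\mathcal E\le\max\{57/p,\ 2/(\omega_p-11)\}\,\Delta$ for all small $\epsilon$. Letting $p\to\infty$ completes the proof. ∎

### E. Proof of Proposition 1

Scale the data to $r_k=1+Kb_k$, and call an agent marked when $b_k=1$. If $P$ is Poisson$(1)$, then
$$\liminf_KJ\ge\mathbb E\log(1+P)\ge e^{-1}\big(\log2+\tfrac12\log3+\tfrac16\log4\big)>\tfrac12.$$
Also $\eta_A\le\eta$ by (6). It therefore suffices to prove $\limsup_K\gamma\le\sqrt\epsilon$.

Take $n=\lfloor K^{1/4}\rfloor$. Let $\mathcal G$ be the event that no agent is marked twice up to time $n$. Then $\mathbb P(\mathcal G^c)\le n^2/K$.

In the path representation of $Z_n$, expand $\prod_i(1+Kb_{k_i,i})$ over subsets $t_1<\dots<t_l$ of times. On $\mathcal G$, a term vanishes unless the path changes agent between each two consecutive selected times. Given the past, a change within $d$ steps has probability at most $\epsilon d$. Each factor $Kb_{k_i,i}$ has mean one. Hence
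$$\mathbb E[Z_n;\mathcal G]\le1+\sum_{l=1}^n\ \sum_{t_1<\dots<t_l}\ \prod_{i=2}^l\epsilon(t_i-t_{i-1})\le1+n^2e^{n\sqrt\epsilon}.$$
The last step uses
$$\sum_{d\ge1}\epsilon d\,e^{-d\sqrt\epsilon}=\frac{\epsilon}{4\sinh^2(\sqrt\epsilon/2)}\le1.$$
Since $Z_n\le(1+K)^n$ always, Jensen's inequality gives
$$\mathbb E\log Z_n\le\log\big(2+n^2e^{n\sqrt\epsilon}\big)+\frac{n^3\log(1+K)}K.$$
Substituting into (1) and letting $K\to\infty$ proves the claim. ∎
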